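# The Energy Cost of Per-Path Codebook Training in Multi-Path Millimeter-Wave Beam Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beam allocation schemes track a multi-path channel by probing one codebook direction at a time and treating each path separately. We ask how much pilot energy could be saved by arbitrary non-adaptive beams that illuminate many directions at once, followed by optimal joint detection. The path gains are Rayleigh distributed and unknown to the receiver. When the directions are occupied independently, nothing can be saved. We find the largest average successful tracking probability (ASTP) in closed form and characterize the sequences that attain it. Equivalently, orthogonal columns maximize the probability of exact support recovery of a complex Bernoulli–Gaussian vector among all sensing matrices with given column norms. When the paths move within disjoint angular windows, the saving is at most a factor $\pi^2/6$, or less than 2.2 dB. This holds for every number of paths, prior and signal-to-noise ratio (SNR), and at a fixed target ASTP the factor tends to one as the priors spread out. Both results follow from a sharp inequality for the upper envelope of Gaussian densities with unequal covariances.

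## I. Introduction

A millimeter-wave link depends on a few propagation paths, whose angles of arrival (AoAs) and departure (AoDs) must be re-estimated in every transmission block. The previous block supplies a prior on these angles. Zhang *et al.* [1] use this prior to decide how often each transmitting-receiving (Tx-Rx) codebook beam pair should be repeated. Park *et al.* [2] optimize repetitions for learned priors. Both analyses concern one path and codebook beams. For several paths, [1, Remark 2] solves a separate allocation problem for each path, because the joint problem is difficult.

The cost of these two restrictions has not been quantified. Compressive and coded beams [3], [4] measure many directions in each slot. With several paths, they also make all the decisions depend on the same noise, so that errors might tend to occur together. This could raise the probability that *all* paths are tracked correctly.

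For general channels, such a gain exists. Suppose two fair bits are both revealed with probability $1-\epsilon$ and both erased otherwise. Each can be guessed with probability $1-\epsilon/2$, even if the other is known. The pair can be guessed with probability $1-3\epsilon/4$, which exceeds $(1-\epsilon/2)^2$ for $0<\epsilon<1$. Thus revealing the other paths to the receiver does not by itself give a product bound.

The closest converse results concern sparse support recovery. Necessary conditions have been obtained from maximum likelihood analysis, Fano's inequality and information densities [5]–[8], and the per-entry error rate for Bernoulli–Gaussian vectors has been studied for large random matrices [9]. These works do not identify an optimal matrix in finite dimension. Stallrich *et al.* [10] show that orthogonality is an ideal structure for lasso sign recovery with unknown signs, which concerns one particular estimator. To our knowledge, no exact result is available for the optimal detector with unknown Gaussian amplitudes. Our contributions are the following.

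1) For independently occupied directions, we prove that codebook allocation is exactly optimal among all non-adaptive training sequences of the same energy, and we determine the equality cases.

2) For independent paths with arbitrary priors, we bound the ASTP of every training sequence by a product of single-path terms. The bound depends only on the energy delivered to each direction.

3) For paths in disjoint windows, we construct a per-path codebook scheme that reaches this bound with at most $\pi^2/6$ times the energy.

Section II sets up the model. Sections III and IV treat independent occupancy and moving paths, Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

**Notations**: $\phi_{\boldsymbol\Sigma}$ is the density of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, and $\succeq$ is the positive semidefinite order. We write $(u)_+=\max\{u,0\}$. Integrals without a stated domain are over the whole space.

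## II. System Model

### A. Millimeter-Wave Channel

As in [1, Sec. III], the transmitter and receiver have $N_{\rm T}$ and $N_{\rm R}$ antennas, and the angles lie on the grids of two unitary codebooks. Let $\mathcal X$ be the set of the $N_{\rm T}N_{\rm R}$ AoA–AoD pairs, which we call *directions*. Direction $x$ has array responses $\mathbf a_{\rm R}(x)$ and $\mathbf a_{\rm T}(x)$.

Path $\ell\in\{1,\dots,L\}$ has a state $x_\ell\in\mathcal X\cup\{0\}$, where $0$ means that it is blocked. The channel is

$$\mathbf H=\sigma_\alpha\sqrt{N_{\rm T}N_{\rm R}}\sum_{\ell:\,x_\ell\ne0}\alpha_\ell\,\mathbf a_{\rm R}(x_\ell)\mathbf a_{\rm T}^{\rm H}(x_\ell).$$

The gains $\alpha_\ell\sim\mathcal{CN}(0,1)$ are unknown and are independent of each other and of the states.

### B. Time-Varying Paths

Given the previous block, the states are independent with known priors $p_\ell$. Let $\mathcal S_\ell$ be the support of $p_\ell$, and call $\mathcal W_\ell=\mathcal S_\ell\setminus\{0\}$ the *window* of path $\ell$. The Markov model of [1] is the case $p_\ell(k,i)\propto\beta^{|k-k_\ell|}\tilde\beta^{|i-i_\ell|}$, where $(k_\ell,i_\ell)$ is the previous direction.

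### C. Beam Training Protocol

A *training sequence* has any finite number $M$ of slots. Slot $m$ uses a power $P_m$ and arbitrary unit-norm beams $\mathbf f_m,\mathbf w_m$, all fixed before the block begins. With noise variance $\sigma_0^2$, put $r_m=P_mN_{\rm T}N_{\rm R}\sigma_\alpha^2/\sigma_0^2$. The normalized observation is

$$\mathbf y=\sum_{\ell=1}^L\alpha_\ell\mathbf s_{x_\ell}+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I_M),\tag{1}$$

where the noise is independent of the channel, $\mathbf s_0=\mathbf 0$, and

$$\mathbf s_x[m]=\sqrt{r_m}\,\mathbf w_m^{\rm H}\mathbf a_{\rm R}(x)\mathbf a_{\rm T}^{\rm H}(x)\mathbf f_m.$$

Direction $x$ receives energy $E_x=\|\mathbf s_x\|^2$, and we set $E_0=0$. Since the codebooks are unitary, $\sum_xE_x=\sum_m r_m\triangleq\mathcal E$, the total pilot energy.

The ASTP is the probability that the maximum a posteriori (MAP) detector finds all the states:

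$$\Gamma=\int\max_{x_1,\dots,x_L}\Big[\prod_\ell p_\ell(x_\ell)\Big]\,\phi_{\mathbf I+\sum_\ell\mathbf s_{x_\ell}\mathbf s_{x_\ell}^{\rm H}}(\mathbf y)\,{\rm d}\mathbf y.\tag{2}$$

No other estimator, randomized or not, does better.

A *codebook sequence* uses a pair $(\mathbf a_{\rm T}(x),\mathbf a_{\rm R}(x))$ in every slot, so its vectors $\mathbf s_x$ are orthogonal. Any energies $(E_x)$ can be realized in this way. Given the states, the statistics $\xi_x=\mathbf s_x^{\rm H}\mathbf y/\|\mathbf s_x\|$ of the probed directions are independent. The power $|\xi_x|^2$ is exponential, with mean $1$ if $x$ is empty and mean $1+E_x$ if one path occupies it.

## III. Special Case: Independently Occupied Directions

In this section, each direction $x$ in a set $\mathcal W$ carries its own path with probability $p_x\in(0,1)$, independently of the others. The beamspace channel is then Bernoulli–Gaussian, and $\Gamma$ is the probability of recovering its support exactly.

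### A. An Envelope Inequality

An energy detector for an isolated Rayleigh path with energy $E$ has detection probability $a^{1/(1+E)}$ at false-alarm probability $a$. The following lemma extends this relation, as an inequality, to maxima of the kind that appear in (2).

**Lemma 1.** *Let $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_J\succeq\mathbf I$, let $w_1,\dots,w_J>0$, and let $\mathbf s\in\mathbb C^M$ have $\|\mathbf s\|^2=E$. Define*

$$Q=\max_j w_j\phi_{\boldsymbol\Sigma_j},\qquad Q^{\mathbf s}=\max_j w_j\phi_{\boldsymbol\Sigma_j+\mathbf s\mathbf s^{\rm H}}.$$

*For every Borel set $D$, with $a=\int_DQ\big/\int Q$,*

$$\int_DQ^{\mathbf s}\le a^{1/(1+E)}\int Q.\tag{3}$$

*If equality holds with $E>0$ and $0<a<1$, then at almost every point the maximum defining $Q$ is attained by an index with $\boldsymbol\Sigma_j\mathbf s=\mathbf s$.*

*Proof:* See Appendix A. ∎

Mourtada [11] proves a comparison theorem for integrals of Gaussian envelopes with a common covariance. Here the unknown gains make the covariances differ. Our proof uses a Stein equation [12], and its treatment of the boundaries between decision regions is related to Csikós's formula for unions of balls [13]. Unequal covariances are handled by the pointwise inequality (9).

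### B. Closed-Form Optimal ASTP

Define

$$G(p,E)=\max_{0\le a\le1}\Big[(1-p)(1-a)+p\,a^{1/(1+E)}\Big],\tag{4}$$

and put $\varrho=p/[(1-p)(1+E)]$. If $E>0$ and $\varrho<1$, the objective is strictly concave with maximizer $a=\varrho^{1+1/E}\in(0,1)$, and

$$G(p,E)=(1-p)\big(1+E\varrho^{1+1/E}\big).$$

We call direction $x$ *informative* if $(p_x,E_x)$ falls in this case. In all other cases, $G(p,E)=\max\{p,1-p\}$.

**Theorem 1.** *For arbitrary vectors $\mathbf s_x\in\mathbb C^M$, $x\in\mathcal W$,*

$$\Gamma\le\prod_{x\in\mathcal W}G(p_x,E_x).\tag{5}$$

*Equality holds if and only if $\mathbf s_x^{\rm H}\mathbf s_{x'}=0$ for every informative $x$ and every $x'\in\mathcal W\setminus\{x\}$. In particular, every codebook sequence attains equality.*

*Proof:* See Appendix B. ∎

### C. Problem Formulation

Consider maximizing the ASTP over the number of slots, the powers, the beams and the estimator, subject to an energy budget $\mathcal E$. By Theorem 1, this problem reduces without loss to the separable allocation problem

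$$\textbf{(P1)}\qquad\max_{E_x\ge0}\ \sum_{x\in\mathcal W}\ln G(p_x,E_x)\qquad\text{s.t.}\quad\sum_{x\in\mathcal W}E_x\le\mathcal E.$$

**Remark 1**: For one path and a power-based estimator, [1, Theorem 1] gives more repetitions to more likely directions. This ordering does not carry over to (P1). A direction with $p_x\ge(1+\mathcal E)/(2+\mathcal E)$ cannot be made informative, so any energy spent on it is wasted.

## IV. Extension to General Moving Paths

We now allow arbitrary priors $p_1,\dots,p_L$.

### A. A Product Bound on the ASTP

For each path, define

$$\Psi_\ell=\max_{(a_x)}\ \sum_{x\in\mathcal S_\ell}p_\ell(x)\,a_x^{1/(1+E_x)},\tag{6}$$

where $(a_x)$ ranges over the probability vectors on $\mathcal S_\ell$. This is a concave maximization, and $\Psi_\ell\le1$.

**Theorem 2.** *For arbitrary vectors $\mathbf s_x$ and arbitrary, possibly overlapping, windows,*

$$\Gamma\le\prod_{\ell=1}^L\Psi_\ell.$$

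*Proof:* See Appendix C. ∎

For $L=1$, this is the meta-converse of [14], [15] with pure noise as the auxiliary distribution. The new point is that these bounds multiply, although all paths share the same slots and the same noise. Theorems 1 and 2 use only the form (1), so their bounds also apply to the non-orthogonal codebooks of [1, Sec. IV].

### B. Per-Path Estimator

Suppose that the windows are disjoint, and use a codebook sequence with energies $E'_x$. Fix a path $\ell$ and a probability vector $(a_x)$ on $\mathcal S_\ell$. For $x\in\mathcal S_\ell$, put $U_x=\exp(-|\xi_x|^2)$. If $E'_x=0$, which includes $x=0$, the receiver instead draws a fresh uniform variable $U_x$ on $(0,1)$. The estimate is

$$\hat x_\ell=\arg\min_{x:\,a_x>0}\ \frac{-\ln(1-U_x)}{a_x}.\tag{7}$$

This is a race of exponential clocks, a device also used in [16]. For uniform $(a_x)$, it selects the largest normalized power. Its performance is governed by

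$$\kappa(a)=1+\Big(\frac{\pi^2}{6}-1\Big)\int_0^1a^\theta\,{\rm d}\theta=1+\Big(\frac{\pi^2}{6}-1\Big)\frac{1-a}{\ln(1/a)}.$$

The integral form shows that $\kappa$ is concave and increases from $\kappa(0)=1$ to $\kappa(1)=\pi^2/6$.

**Lemma 2.** *For every $x\in\mathcal S_\ell$, the estimator (7) satisfies*

$$\Pr(\hat x_\ell=x\mid x_\ell=x)\ge a_x^{1/(1+E'_x/\kappa(a_x))}.$$

*Proof:* See Appendix D. ∎

### C. The Energy Gap

Let $p_{\max}$ be the largest of the probabilities $p_\ell(x)$ with $x\ne0$.

**Theorem 3.** *Let the windows be disjoint, and take any training sequence with energies $(E_x)$, total energy $\mathcal E$ and ASTP $\Gamma$. There is a codebook sequence for which estimators of the form (7) find all the states with probability at least $\Gamma$. Its energies satisfy $E'_x\le(\pi^2/6)E_x$ for every $x$, and*

$$\sum_xE'_x\le\kappa\Big(\min\Big\{1,\frac{p_{\max}}{\Gamma}\Big\}\Big)\,\mathcal E\le\frac{\pi^2}{6}\,\mathcal E.$$

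*Proof:* See Appendix E. ∎

Thus joint beam design and joint detection together save less than 2.2 dB, however many paths there are. At a fixed target ASTP, the possible saving tends to 0 dB as $p_{\max}\to0$, uniformly in $L$.

**Remark 2**: The priors of [1] have full support, but Theorem 3 applies after truncation. Choose disjoint windows, and let $\epsilon_\ell$ be the probability that path $\ell$ leaves its window. Conditioned on the event $\mathcal A$ that none does, the states remain independent. If $\Gamma_{\mathcal A}$ is the ASTP for the conditioned priors, then $\Gamma\le\Pr(\mathcal A)\Gamma_{\mathcal A}+\sum_\ell\epsilon_\ell$. Hence a codebook sequence of energy at most $(\pi^2/6)\mathcal E$ achieves at least $\Gamma-\sum_\ell\epsilon_\ell$. For $\beta,\tilde\beta<1$ and square windows of half-width $d$ around the previous directions,

$$\epsilon_\ell\le\frac{2\beta^{d+1}}{1-\beta}+\frac{2\tilde\beta^{d+1}}{1-\tilde\beta}.$$

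**Remark 3**: Our comparisons concern energy. Coded beams can still save slots, because a codebook sequence needs one for each probed direction. Suppose that, as in [1], the original sequence has $M_{\rm B}$ slots and all slots must have $r_m=r_0$. Repeating pair $x$ exactly $\lceil E'_x/r_0\rceil$ times then preserves the ASTP guarantee and uses at most $(\pi^2/6)M_{\rm B}+\sum_\ell|\mathcal W_\ell|$ slots. In the setting of Section III, $M_{\rm B}+|\mathcal W|$ slots suffice.

## V. Numerical Results

All values in this section are evaluations of closed-form expressions.

### A. Special Scenario: Independent Occupancy

Take 40 directions with $p_x=0.1$ and $E_x\le99$. This is close to the per-slot value $r_0\approx103$ for the 64-element arrays at $-16$ dB in [1]. Then $G(0.1,99)\approx0.99243$, so the best possible ASTP is $G^{40}\approx0.738$. One sweep of the 40 codebook pairs attains it.

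### B. General Scenario

Let $L$ paths be uniform on disjoint windows of $n$ directions, and let $E_x\le E$ for all $x$. Concavity gives $\Psi_\ell\le n^{-1/(1+E)}$. By Theorem 2, every sequence with ASTP $\Gamma$ needs

$$E\ge\frac{L\ln n}{\ln(1/\Gamma)}-1.$$

By (13), a uniform codebook sweep finds each path with probability $\prod_{k=1}^{n-1}[1+\frac1{k(1+E)}]^{-1}$. Since $1+u\le e^u$, the same expression for $E$ is sufficient once $\ln n$ is replaced by $\sum_{k<n}1/k$. For $L=4$ and $\Gamma=0.9$, we obtain the following values.

| Window | Necessary $E$, any beams | Sufficient $E$, codebook | Gap at most |
|---|---|---|---|
| $3\times3$ | 82.4 | 102.2 | 0.94 dB |
| $5\times5$ | 121.2 | 142.4 | 0.70 dB |
| $7\times7$ | 146.7 | 168.3 | 0.60 dB |
| $11\times11$ | 181.0 | 202.9 | 0.50 dB |

## VI. Conclusions

Under Rayleigh fading, probing one codebook direction at a time is exactly energy-optimal among non-adaptive schemes when the directions are occupied independently. For any number of paths in disjoint windows, per-path codebook training is within a factor $\pi^2/6$ of the optimum. We have not shown that this constant is sharp, and it may be possible to replace it by one. For strongly overlapping windows, Theorem 2 remains valid, but we have no matching scheme.

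## Appendix A: Proof of Lemma 1

The case $E=0$ is trivial, so let $E>0$.

*1) Reduction to one complex variable.* Put $\mathbf u=\mathbf s/\sqrt E$, and write $\mathbf y=z\mathbf u+\mathbf y^\perp$ with $z\in\mathbb C$ and $\mathbf y^\perp\perp\mathbf u$. Let $\gamma_v(z)=(\pi v)^{-1}e^{-|z|^2/v}$. For fixed $\mathbf y^\perp$, completing the square gives

$$w_j\phi_{\boldsymbol\Sigma_j}(z\mathbf u+\mathbf y^\perp)=\tilde w_j\gamma_{v_j}(z-c_j),\qquad v_j=\frac1{\mathbf u^{\rm H}\boldsymbol\Sigma_j^{-1}\mathbf u}\ge1,$$

for some $\tilde w_j>0$ and $c_j\in\mathbb C$. Since $\mathbf I-\boldsymbol\Sigma_j^{-1}\succeq\mathbf 0$, we have $v_j=1$ exactly when $\boldsymbol\Sigma_j\mathbf s=\mathbf s$.

Adding $\mathbf s\mathbf s^{\rm H}$ to a covariance convolves the density with $\gamma_E$ in the variable $z$. For $0\le t\le E$, we therefore define

$$q_{j,t}(z)=\tilde w_j\gamma_{v_j+t}(z-c_j),\quad Q_t=\max_jq_{j,t},\quad A(t)=\int_{D'}Q_t,\quad B(t)=\int Q_t,$$

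where $D'\subseteq\mathbb C$ is the section of $D$. We will show that

$$A(E)\le A(0)^{1/(1+E)}B(0)^{E/(1+E)}.\tag{8}$$

Integrating (8) over $\mathbf y^\perp$ and applying Hölder's inequality gives (3).

We may assume that $D'$ has positive measure. Among indices with the same pair $(c_j,v_j)$, we keep only one of largest weight. For each $t$, the maximizing index $j(z)$ is then unique outside finitely many circles, lines and points.

*2) A pointwise inequality.* Fix $\tau\ge0$ and let $h(u)=\int_0^u\min\{1,e^{w-\tau}\}\,{\rm d}w$. For $u\ge0$ and $0\le b\le1$,

$$(u-b+1-\tau)_+\le e^{-\tau}+h(u)-b\,h'(u).\tag{9}$$

If $u\ge\tau$, both sides equal $u-b+1-\tau$. If $u<\tau$, the right side is $(1-b)e^{u-\tau}$. This is nonnegative and is at least $(1-b)(1+u-\tau)\ge1-b+u-\tau$.

*3) Integration by parts.* Identify $\mathbb C$ with $\mathbb R^2$, and put $\mathbf d_j=(z-c_j)/v_j$, so that $\nabla\ln q_{j,0}=-2\mathbf d_j$. With $j(z)$ the maximizer at $t=0$, let $u(z)=\|\mathbf d_{j(z)}\|^2$ and $b(z)=1/v_{j(z)}$. We claim that

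$$\int Q_0\,\big[h(u)-b\,h'(u)\big]\le0.\tag{10}$$

Since $h$ is convex and increasing with $h(0)=0$, the function $g(u)=h(u)/u$ is nonnegative and nondecreasing. It extends to a $C^1$ function on $[0,\infty)$. The field $\mathbf F(\mathbf d)=g(\|\mathbf d\|^2)\mathbf d$ has Jacobian

$$g\,\mathbf I+2g'\,\mathbf d\mathbf d^{\rm T}\succeq\mathbf 0,$$

whose trace is $2h'(\|\mathbf d\|^2)$.

For $k\ge1$, smooth the maximum by setting

$$R=\Big(\sum_jq_{j,0}^k\Big)^{1/k},\quad\omega_j=\frac{q_{j,0}^k}{R^k},\quad\bar{\mathbf d}=\sum_j\omega_j\mathbf d_j,\quad\bar b=\sum_j\frac{\omega_j}{v_j}.$$

Then $\nabla R=-2R\bar{\mathbf d}$ and $\nabla\omega_j=-2k\omega_j(\mathbf d_j-\bar{\mathbf d})$. Hence the Jacobian of $\bar{\mathbf d}$ is

$$\bar b\,\mathbf I-2k\sum_j\omega_j(\mathbf d_j-\bar{\mathbf d})(\mathbf d_j-\bar{\mathbf d})^{\rm T}\preceq\bar b\,\mathbf I.$$

A product of two positive semidefinite matrices has nonnegative trace, so

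$$\operatorname{div}\big(R\,\mathbf F(\bar{\mathbf d})\big)\le-2R\,\big[h(\|\bar{\mathbf d}\|^2)-\bar b\,h'(\|\bar{\mathbf d}\|^2)\big].$$

The left side integrates to zero, because the field is $C^1$ and both it and its derivatives have Gaussian decay. Now let $k\to\infty$. Almost everywhere, $(R,\|\bar{\mathbf d}\|^2,\bar b)\to(Q_0,u,b)$. Moreover, $R\le\sum_jq_{j,0}$, and the bracket is $O(1+|z|^2)$ uniformly in $k$. Dominated convergence gives (10).

*4) A differential inequality.* Since $v_j\ge1$, we can combine (9) and (10) to obtain

$$\int Q_0\,(u-b+1-\tau)_+\le e^{-\tau}B(0).$$

For each fixed $t$ and almost every $z$, the function $Q_t(z)$ is differentiable in $t$. Its difference quotients are bounded by the integrable function $\sum_j\sup_{0\le t\le E}|\partial_tq_{j,t}|$. Thus $A$ is differentiable, and we may differentiate under the integral. At $t=0$ we have $\partial_t\ln q_{j,t}=\|\mathbf d_j\|^2-1/v_j$, so

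$$A'(0)=\int_{D'}Q_0\,(u-b)\le(\tau-1)A(0)+e^{-\tau}B(0).$$

The choice $\tau=\ln(B(0)/A(0))$ gives $A'(0)\le A(0)\ln(B(0)/A(0))$.

At a general time $t$, use the variable $z/\sqrt{1+t}$. The variances become $(v_j+t)/(1+t)\ge1$, and increments of variance are divided by $1+t$. The same argument therefore gives

$$A'(t)\le\frac{A(t)}{1+t}\ln\frac{B(t)}{A(t)}.\tag{11}$$

For $t>0$, we have $q_{j,t}=q_{j,0}*\gamma_t\le Q_0*\gamma_t$ for every $j$, so $B(t)\le B(0)$. With $\eta(t)=\ln(B(0)/A(t))$, inequality (11) yields

$$\frac{\rm d}{{\rm d}t}\big[(1+t)\eta(t)\big]\ge\ln\frac{B(0)}{B(t)}\ge0.\tag{12}$$

Hence $\eta(E)\ge\eta(0)/(1+E)$, which is (8).

*5) Equality.* Suppose that (3) is an equality with $0<a<1$. For almost every $\mathbf y^\perp$, (8) is then an equality, and the equality condition in Hölder's inequality gives $A(0)=aB(0)$.

On such a section, (12) forces $B(t)=B(0)$ for some $t>0$. The continuous functions $Q_t\le Q_0*\gamma_t$ therefore coincide. Evaluating them at one point shows that $(Q_0-q_{j,0})*\gamma_t$ vanishes there for some $j$. Since $\gamma_t>0$, we get $Q_0=q_{j,0}$ on the whole section, and thus $Q_E=q_{j,E}$.

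Apply (8) to this single Gaussian, rescaled to unit variance. It gives $A(E)\le B(0)\,a^{1/(1+E/v_j)}$. This contradicts equality in (8) unless $v_j=1$, that is, unless $\boldsymbol\Sigma_j\mathbf s=\mathbf s$. ∎

## Appendix B: Proof of Theorem 1

Fix $x\in\mathcal W$. For $S\subseteq S^*\triangleq\mathcal W\setminus\{x\}$, let $w_S>0$ be the probability that $S$ is the occupied part of $S^*$, and put $\boldsymbol\Sigma_S=\mathbf I+\sum_{x'\in S}\mathbf s_{x'}\mathbf s_{x'}^{\rm H}$. For $Q=\max_Sw_S\phi_{\boldsymbol\Sigma_S}$, the integral $\int Q$ is the ASTP of the problem with $x$ removed.

Let $D=\{p_xQ^{\mathbf s_x}>(1-p_x)Q\}$ and $a=\int_DQ/\int Q$. By (2) and Lemma 1,

$$\begin{aligned}\Gamma&=(1-p_x)\int_{D^c}Q+p_x\int_DQ^{\mathbf s_x}\\&\le\Big[(1-p_x)(1-a)+p_xa^{1/(1+E_x)}\Big]\int Q\le G(p_x,E_x)\int Q.\end{aligned}$$

Induction on $|\mathcal W|$ proves (5), since the ASTP is $1$ for $\mathcal W=\emptyset$.

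*Sufficiency.* Assume the orthogonality condition. Declare an informative direction $x$ occupied when $|\xi_x|^2>\ln(1/a_x)$, where $a_x$ is the maximizer in (4). For every other direction, guess its more likely state. These decisions are correct independently, with probabilities $G(p_x,E_x)$. Hence (5) is an equality.

*Necessity.* Assume equality in (5), and let $x$ be informative. All inequalities in the display are then equalities. The last one forces $a$ to be the unique maximizer in (4), so $0<a<1$. By Lemma 1, the maximum defining $Q$ is attained almost everywhere in the family

$$\mathcal J=\{S:\boldsymbol\Sigma_S\mathbf s_x=\mathbf s_x\}.$$

Suppose that $S^*\notin\mathcal J$. For each $S\in\mathcal J$, the matrix $\boldsymbol\Sigma_S^{-1}-\boldsymbol\Sigma_{S^*}^{-1}$ is then positive semidefinite and nonzero. Choose $\mathbf y_0$ outside the kernels of these finitely many matrices. In a neighborhood of a sufficiently large multiple of $\mathbf y_0$, we have $w_{S^*}\phi_{\boldsymbol\Sigma_{S^*}}>w_S\phi_{\boldsymbol\Sigma_S}$ for all $S\in\mathcal J$. This is a contradiction.

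Therefore $S^*\in\mathcal J$, which gives $\sum_{x'\ne x}|\mathbf s_{x'}^{\rm H}\mathbf s_x|^2=0$. ∎

## Appendix C: Proof of Theorem 2

Let $\Gamma_\ell$ be the ASTP when only the first $\ell$ paths are present, with $\Gamma_0=1$. Let $Q$ be the integrand of (2) for the first $\ell-1$ paths. It has the form required by Lemma 1, and

$$\Gamma_{\ell-1}=\int Q,\qquad\Gamma_\ell=\int\max_{x\in\mathcal S_\ell}p_\ell(x)Q^{\mathbf s_x}.$$

Partition $\mathbb C^M$ into Borel sets $D_x$ on which $x$ attains the last maximum. The numbers $a_x=\int_{D_x}Q/\int Q$ form a probability vector. Lemma 1 gives

$$\Gamma_\ell=\sum_xp_\ell(x)\int_{D_x}Q^{\mathbf s_x}\le\Gamma_{\ell-1}\sum_xp_\ell(x)a_x^{1/(1+E_x)}\le\Gamma_{\ell-1}\Psi_\ell.$$

Iterating over $\ell$ proves the theorem. ∎

## Appendix D: Proof of Lemma 2

The cases $a_x\in\{0,1\}$ are immediate. Otherwise put $n=1/a_x>1$ and $\mu=1/(1+E'_x)$, and condition on $x_\ell=x$.

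The variable $U_x$ has density $\mu u^{\mu-1}$ on $(0,1)$. The other $U_{x'}$ are independent and uniform, so their scores in (7) are exponential with rates $a_{x'}$. The minimum of these scores has rate $1-a_x$. Given $U_x=u$, state $x$ therefore wins with probability $(1-u)^{n-1}$. The success probability is $S(n)$, where

$$S(r)=\int_0^1\mu u^{\mu-1}(1-u)^{r-1}\,{\rm d}u,\qquad S(1)=1.\tag{13}$$

The standard series for the logarithmic derivative of the beta function gives

$$-r\,\frac{S'(r)}{S(r)}=\sum_{k\ge0}\frac{r\mu}{(r+k)(r+k+\mu)}=\sum_{k\ge0}\omega_k(r)\,\frac{R_k(r)}{R_k(r)+E'_x},\tag{14}$$

where

$$\omega_k(r)=\frac r{(r+k)(r+k+1)},\qquad R_k(r)=\frac{r+k+1}{r+k}.$$

The weights $\omega_k(r)$ sum to one by telescoping.

Put $\chi(t)=t/(1-e^{-t})$, with $\chi(0)=1$. Expanding the geometric series shows that

$$c(r)\triangleq\sum_{k\ge0}\omega_k(r)R_k(r)=\sum_{k\ge0}\frac r{(r+k)^2}=\int_0^\infty e^{-w}\chi(w/r)\,{\rm d}w.$$

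The function $\chi$ is convex, because $\chi(2t)=t+t\coth t$ and $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$. For $r\ge1$, this gives $\chi(w/r)\le1-1/r+\chi(w)/r$. Since $c(1)=\pi^2/6$, it follows that $c(r)\le1+(\pi^2/6-1)/r$, and hence

$$\frac1{\ln n}\int_1^nc(r)\,\frac{{\rm d}r}r\le\kappa(a_x).$$

Now average (14) over $r\in[1,n]$ with the probability density $1/(r\ln n)$. The map $R\mapsto R/(R+E'_x)$ is concave and nondecreasing. Jensen's inequality, applied jointly in $r$ and $k$, yields

$$\frac{-\ln S(n)}{\ln n}\le\frac{\kappa(a_x)}{\kappa(a_x)+E'_x},$$

which is the claim. ∎

## Appendix E: Proof of Theorem 3

For each path $\ell$, take a maximizer $(a_x)$ of (6). Set $E'_x=\kappa(a_x)E_x$ for $x\in\mathcal W_\ell$, and give no energy to directions outside the windows. Then $E'_x\le(\pi^2/6)E_x$.

By Lemma 2, path $\ell$ is found with probability at least $\Psi_\ell$. These events are independent, because the windows are disjoint and the codebook vectors are orthogonal. By Theorem 2, all paths are found with probability at least $\prod_\ell\Psi_\ell\ge\Gamma$.

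It remains to bound the total energy. Fix a path with $\mathcal E_\ell\triangleq\sum_{x\in\mathcal W_\ell}E_x>0$, and put $\bar E=\sum_xa_xE_x\le\mathcal E_\ell$. At the maximizer of (6), the partial derivatives with respect to all positive coordinates have a common value $\nu>0$. Thus

$$p_\ell(x)\,a_x^{1/(1+E_x)}=\nu\,a_x(1+E_x),\qquad x\in\mathcal S_\ell,\tag{15}$$

where both sides vanish if $a_x=0$. Summing (15) gives $\Psi_\ell=\nu(1+\bar E)$. Multiplying (15) by $E_x$, summing, and using the convexity of $E(1+E)$ gives

$$p_{\max}\mathcal E_\ell\ge\nu\sum_xa_xE_x(1+E_x)\ge\nu\bar E(1+\bar E)=\Psi_\ell\bar E.$$

Every factor in Theorem 2 is at most one, so $\Psi_\ell\ge\Gamma$. Therefore $\bar E/\mathcal E_\ell\le\min\{1,p_{\max}/\Gamma\}$. Since $\kappa$ is concave and increasing,

$$\sum_{x\in\mathcal W_\ell}\kappa(a_x)E_x\le\mathcal E_\ell\,\kappa\Big(\frac{\bar E}{\mathcal E_\ell}\Big)\le\mathcal E_\ell\,\kappa\Big(\min\Big\{1,\frac{p_{\max}}\Gamma\Big\}\Big).$$

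Summing over $\ell$ and using $\sum_\ell\mathcal E_\ell\le\mathcal E$ completes the proof. ∎
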